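# The Critical Dimension for the Optimality of Algorithms of the Adam Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam-style methods find an $\epsilon$-stationary point of a smooth non-convex function with $O(\epsilon^{-2})$ exact gradients or $O(\epsilon^{-4})$ stochastic gradients. The classical matching lower bounds use a dimension that grows as $\epsilon\to0$. We determine the dimension at which the first rate becomes optimal: it is six. In dimension at most five, a randomized algorithm needs only $O(\epsilon^{-2+\eta})$ function values, for a universal $\eta>0$. In dimension at least six, every randomized algorithm needs $\Omega(\epsilon^{-2}/(\log\log\epsilon^{-1})^{11})$ values and gradients. The same dichotomy holds for stochastic oracles that report the function value. If only noisy gradients are observed, our construction shows that $\epsilon^{-4}$ is optimal in dimension twelve, even for additive Gaussian or bounded noise.

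## 1 Introduction

Guo, Xu, Yin, Jin and Yang [8] analyze a family of methods that contains Adam [10], AMSGrad, Adabound and the heavy-ball method:

$$
v_{t+1}=(1-\beta)v_t+\beta\,\mathcal O_F(x_t),\qquad
x_{t+1}=x_t-\eta_0\,\frac{v_{t+1}}{\sqrt{u_{t+1}}+G_0}.\tag{1}
$$

Here $u_{t+1}$ may be any function of the past oracle outputs that keeps the scaling factors between two positive constants. Their Theorem 1 gives complexity $O(\epsilon^{-4})$ under bounded variance, and $O(\epsilon^{-2})$ when the variance is zero. They also point out that their complexity is optimal.

The standard lower bounds behind such claims are those of Carmon et al. [5] and Arjevani et al. [3]. Their instances have dimension polynomial in $1/\epsilon$, so they say nothing about a model with a fixed number of parameters as $\epsilon\to0$. Very low dimension does allow faster methods. This raises the question of where optimality begins.

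The study of fixed dimension goes back to Vavasis [12], and was revived by Bubeck and Mikulincer [4]. In one dimension, $O(\log(1/\epsilon))$ queries suffice [6]. Hollender and Zampetakis [9] obtain $\Theta(1/\epsilon)$ for deterministic algorithms in the plane, and ask about $d\ge3$. Their upper bound $O(\epsilon^{-(d-1)})$ does not beat gradient descent there.

Two recent preprints are closest to this work. The first [13] proves that gradient descent is optimal for $d\ge7$. The second [14] concerns optimality of gradient descent and the power of randomization in fixed dimension. We have not been able to consult their full texts, so their techniques may overlap with ours. We claim no priority for $d\le3$, or for exact gradients when $d\ge7$.

We locate the threshold exactly. The main new step is an algorithm that beats $\epsilon^{-2}$ polynomially in dimensions four and five. A lower bound in dimension six shows that this range cannot be extended. Table 1 compares the results.

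**Table 1.** Queries needed to find an $\epsilon$-stationary point on $\mathbb R^d$.

| Oracle | Work | Dimension | Result |
|---|---|---|---|
| Exact | [5] | grows with $1/\epsilon$ | $\Omega(\epsilon^{-2})$ |
| Exact | [9] | $d=2$ | $O(\epsilon^{-1})$ |
| Exact | [13] | $d\ge7$ | gradient descent is optimal |
| Exact | This work | $d\le5$ | $O(\epsilon^{-2+\eta})$ |
| Exact | This work | $d\ge6$ | $\Omega(\epsilon^{-2}/(\log\log\epsilon^{-1})^{11})$ |
| Values, noisy gradients | [3] | grows with $1/\epsilon$ | $\Omega(\epsilon^{-4})$ |
| Noisy gradients | This work | $d\ge12$ | $\Omega(\epsilon^{-4})$ |

Several ingredients are borrowed. Combining sampling with descent is due to Aldous [2] and Vavasis [12]. Comparing a decrease in value with the distance travelled comes from trapping algorithms [4, 9]. The lower bound uses a hidden valley as in [12], Lasry–Lions regularization [11], and a counting argument in the spirit of Aaronson's relational adversary [1].

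## 2 Notations and Preliminaries

**Notations and Definitions.** We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $|U|$ for the volume of a set. The class $\mathcal F_d(L,\Delta)$ consists of the functions $F:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $F(0)-\inf F\le\Delta$. Put $T=L\Delta/\epsilon^2$.

**Definition 1.** A point $x$ is $\epsilon$-stationary if $\|\nabla F(x)\|\le\epsilon$.

Algorithms may be randomized and may query any point. Only oracle calls are counted. We consider two oracles.

**Assumption 1 (exact oracle).** A query at $x$ returns $F(x)$ and $\nabla F(x)$.

**Assumption 2 (additive noise).** A query at $x$ returns only $\nabla F(x)+\sigma\xi$. The vectors $\xi$ are independent, with a fixed density $p$ of mean zero and second moment one, and $\int\|\nabla\sqrt p\|^2<\infty$.

**Remark.** Assumption 2 covers Gaussian noise. It also covers bounded noise, such as a product of $\cos^2$ densities on a cube. It implies the variance condition of [8].

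## 3 A Sharp Dimension Threshold for the Rate of the Adam Family

We begin with the lemma behind the upper bound.

**Lemma 1.** There are universal $\eta>0$ and $R_0$, and a randomized algorithm, with the following property. Let $f:\mathbb R^5\to\mathbb R$ be $1$-smooth, let $x\in\mathbb R^5$, and let $R\ge R_0$ be an integer. The algorithm uses $R\,\mathrm{polylog}(R)$ values of $f$ in expectation. With probability at least $3/4$, it finds a point $y$ with $\|\nabla f(y)\|\le2$ or with $f(y)\le f(x)-R^{1+\eta}$.

The proof studies the set of points at height at most $r$ above the current iterate, within distance about $r$ of it. If the volume of this set is below $r^{7/2}$, a breadth-first search through it outruns gradient descent. If the volume is above $r^4$ along the trajectory, random sampling does. A recursive search closes the gap by raising the exponent $7/2$ in steps of $1/20$.

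**Theorem 1.** There are universal $\eta,C>0$ such that the following holds for $d\le5$. A randomized algorithm finds an $\epsilon$-stationary point of every $F\in\mathcal F_d(L,\Delta)$, with probability at least $2/3$, from at most $C(1+T)^{1-\eta}$ function values.

The lower bounds come from a random function $F$ and a family of truncations $F_j$. No truncation reveals a stationary point of $F$, and one query distinguishes $F$ from only a few truncations on average.

**Lemma 2.** Let $(d,q)$ be $(6,0)$ or $(12,1)$. There are universal $c,c_0,C>0$ such that, for all large $T$, the following objects exist: a random $2$-smooth function $F$ on $\mathbb R^d$, an integer $N\ge cT$, $\sigma$-fields $\mathcal G_j$, $\mathcal G_j$-measurable functions $F_j$, and deterministic weights $\omega_j(x)$, for $j\le N$. They satisfy, for every $x$ and $j$:

1. $F(0)-\inf F\le T+1$ and $\|\nabla F(x)\|\le C\sqrt T$.
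2. $\Pr(\|\nabla F(x)\|<c_0\mid\mathcal G_j)\le1/10$.
3. With $\chi_j(x)$ the indicator that $F$ and $F_j$ differ in value or gradient at $x$,
$$
\mathbb E\big[\chi_j(x)\,(1+\|\nabla F(x)-\nabla F_j(x)\|^2)^q\mid\mathcal G_j\big]\le\omega_j(x),\qquad\sum_j\omega_j(x)\le\Gamma.
$$
Here $\Gamma=C(\log\log T)^{11}$ if $d=6$, and $\Gamma=C$ if $d=12$.

**Theorem 2.** Let $d\ge6$, and let $T$ exceed a universal constant. Suppose an algorithm with the exact oracle finds an $\epsilon$-stationary point of every $F\in\mathcal F_d(L,\Delta)$ with probability at least $1/2$. Then it needs $\Omega\big(T/(\log\log T)^{11}\big)$ queries.

**Remark.** By Theorems 1 and 2, **the optimal exponent of $1/\epsilon$ equals two if and only if $d\ge6$**. The same holds in the stochastic model of [3], where the value is exact and the gradient is noisy, because finite differences recover the gradient in fixed dimension. For $d\le5$ the methods (1), with $\eta_0$ and the scaling factors bounded, are polynomially suboptimal. On a ramp of slope $2\epsilon$ they move only $O(\epsilon)$ per step.

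**Theorem 3.** Let $d\ge12$, and let $T$ exceed a universal constant. Under Assumption 2, the same task needs at least

$$
c\left(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{\epsilon^4}\right)
$$

queries, where $c>0$ depends only on $p$.

**Remark.** This matches stochastic gradient descent [7] up to a constant. The hard functions have gradients of size $O(\sqrt{L\Delta})$. With bounded noise, they therefore satisfy the bounded-oracle hypothesis under which [8] covers Adam itself. On that class, no algorithm has complexity $C(d)\,\epsilon^{-4+\delta}$ for any $d\ge12$ and $\delta>0$.

## 4 Conclusion & Discussion

We have shown that six is the smallest dimension in which the exponent of gradient descent, and of the Adam family with exact gradients, cannot be improved. For noisy gradients alone, twelve dimensions suffice.

Three questions are left unresolved here. Our proof gives no numerical value for $\eta$, so it does not identify the exponents in dimensions four and five. We do not know whether the $\log\log$ factor in dimension six is needed. We also do not determine the exact threshold under Assumption 2. The constants are very poor, and the algorithm is not intended for practical use.

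# Appendix

## A The Algorithm of Lemma 1

Throughout Appendices A and B, $f:\mathbb R^5\to\mathbb R$ is $1$-smooth.

**Descent step.** Six function values give a vector $\hat g$ with $\|\hat g-\nabla f(x)\|\le1/20$. If $\|\hat g\|\le1.95$, the entire computation *halts* and returns $x$. Otherwise we move to $x-\hat g/\|\hat g\|$, which lowers $f$ by at least $5/4$.

Call $y$ *admissible from* $x$ if $\|y-x\|\le4(f(x)-f(y))$, and call $f(x)-f(y)$ its *gain*. Admissibility is transitive.

A set $U\ni x$ is *$g$-open at* $x$ if $B(y,\sqrt g)\subset U$ whenever $y\in U$, $\|y-x\|\le g$ and $f(y)\le f(x)+g$. This property persists when $g$ decreases.

**Flood$(r,g,n)$.** Here $r\ge8$ and $\sqrt r\le g\le r$. Consider the vertices $a\in(x+\sqrt r\,\mathbb Z^5)\cap B(x,4g)$ with $f(a)\le f(x)+2r$. Join two of them if their $\ell_\infty$ distance is at most $3\sqrt r$. Run breadth-first search from $x$, and abort once more than $n$ vertices are reached. This costs $O(n)$ queries. If the search completes, let $W$ be the union of the $\ell_\infty$ balls of radius $2\sqrt r$ about the reached vertices.

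We need two facts.

**(F1)** *If the search completes, then $|W|=O(nr^{5/2})$ and $W$ is $g$-open at $x$.*

Averaging the smoothness inequality over the vertices of the grid cell of $y$ gives a vertex $a$ with $f(a)\le f(y)+5r/8$. Suppose $y\in W$, $\|y-x\|\le g$ and $f(y)\le f(x)+r$. Then this vertex is eligible and is adjacent to a reached vertex. So it is reached, and $B(y,\sqrt r)\subset W$.

**(F2)** *If the search aborts, then $\{f\le f(x)+3r\}$ has volume $\Omega(nr^{5/2})$ within distance $\sqrt r/2$ of the reached vertices.*

Indeed, around each reached vertex $a$ this set contains the half-ball on which $\langle\nabla f(a),y-a\rangle\le0$. These half-balls have disjoint interiors.

**Attempts.** The algorithm $\mathcal A_i(U,x_0,R)$ works in a known domain $U$. From its current point $x$ it can launch the following attempts, each with a *budget* $\tau$. All parameters range over the powers of two in $[1,R]$.

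- **Sample$(\tau)$.** Propose $\tau$ uniform points of $U$.

- **Trap$(\tau,r)$.** Run Flood$(r,r,\tau)$. If it completes, propose the reached vertices. If none of them is admissible with gain at least $r/2$, take descent steps from $x$ until halting.

- **Zoom$(\tau,r,\rho_0,\rho_I)$.** Put $\rho_l=2^{-l}\rho_0$ and $W_0=B(x,\rho_0)$. For $l=0,\dots,I$, draw $\tau$ uniform points of $W_l$. Call such a point a *hit* if it lies in $U$ and has value at most $f(x)+r$. Give up if there is no hit. For $l<I$, let $W_{l+1}$ be the part of $W_l$ within distance $\rho_{l+1}$ of a hit. Finally, propose $\tau$ independent points, each uniform in $B(y,\rho_I)$ for a uniformly chosen hit $y$ of step $I$.

- **Recurse$_j(\tau,r,g,n)$**, for $n\le\tau$. Run Flood$(r,g,n)$. If it completes, propose the last point of $\mathcal A_j(W,x,\tau)$.

The descent inside Trap halts within $r$ steps. Otherwise, by (F1), it stays in $W$ and reaches a point of value at most $f(x)-5r/4$. A vertex of that point's cell would then be reached and admissible, with gain at least $r/2$.

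**Rounds.** The algorithm runs for $R$ rounds. In each round it launches every available attempt independently with probability $1/\tau$. It moves to the lowest admissible proposal in $U$, if there is one, and then takes a descent step. If that step would leave $U$, it stops and returns its current point.

Algorithm $\mathcal A_0$ uses Sample and Trap. Algorithm $\mathcal A_{i+1}$ uses the attempts of $\mathcal A_i$, together with Zoom and Recurse$_i$.

For fixed $i$, induction shows that a round costs $\mathrm{polylog}(R)$ queries in expectation. The descent inside Trap adds $O(R)$ queries, at most once.

## B Proof of Lemma 1 and Theorem 1

### B.1 Slow sequences

Every round contains a descent step. So for $s<t$ the iterates satisfy

$$
f(x_s)-f(x_t)\ge t-s,\qquad
\|x_t-x_s\|\le4\big(f(x_s)-f(x_t)\big)-3(t-s).\tag{2}
$$

The following consequence is immediate.

**Look-ahead property.** If $f(y)\le f(x_t)+h$, $\|y-x_t\|\le h$ and $t-s\ge2h$, then $y$ is admissible from $x_s$ with gain at least $(t-s)/2$.

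An attempt *succeeds* if it halts, or if it proposes an admissible point of $U$ with gain at least $K\tau$. A point is *$K$-calm for $\mathcal A_i$* if every attempt of $\mathcal A_i$ with $\tau\le R/K$, launched there, succeeds with probability at most $1/2$. This is a deterministic property of the point.

An *$i$-slow sequence* is a sequence of tuples $(f,U,x_0,\dots,x_R,K)$, with $R\to\infty$ and $1\le K=R^{o(1)}$, such that:

- $U$ is $R^{1+\delta}$-open at $x_0$ for some fixed $\delta>0$;
- the points $x_t$ lie in $U$, satisfy (2), and $f(x_0)-f(x_R)\le KR$;
- all but $o(R)$ of them are $K$-calm for $\mathcal A_i$.

An $(i+1)$-slow sequence is also $i$-slow. *Almost all* times means all but $o(R)$ of them.

Below, $r=R^c$ and $J=R^\theta$, where $c\in(0,1)$ is fixed and $\theta>0$ is fixed and small. Markov's inequality, applied at dyadic lags, shows that almost all $t$ satisfy

$$
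f(x_t)-f(x_{t+l})\le Jl,\quad\text{and hence}\quad\|x_{t+l}-x_t\|\le4Jl,\qquad\text{for all }l\le R-t.\tag{3}
$$

By openness of $U$, a Flood with level $O(r)$ started at any $x_t$ stays in $U$. So do the sets in (F1) and (F2).

Put $S_t(h)=\{y\in U:f(y)\le f(x_t)+h\}$. These sets decrease with $t$. We define two properties of a slow sequence, each required for every $c$ and every $\theta$.

- $\mathrm{Vol}(\alpha,v)$: for almost all $t$,
$$
|S_t(Jr)\cap B(x_t,Jr^\alpha)|\ge r^v/J.
$$

- $\mathrm{Tube}(\lambda,\mu)$: for every set $G$ containing almost all times, and for almost all $t$,
$$
\Big|S_t(Jr)\cap\bigcup_{s\in G\cap[t,t+r]}B(x_s,Jr^\lambda)\Big|\ge r^{1+\mu}/J.
$$

Since $\theta$ is arbitrary, it suffices to prove these bounds with $J^C$ in place of $J$, for $C$ independent of $\theta$. Both properties weaken as their first argument grows or their second decreases. Moreover, $\mathrm{Vol}(1,1+\mu)$ implies $\mathrm{Tube}(1,\mu)$. By (3), $\mathrm{Tube}(\lambda,\mu)$ with $\lambda\le1$ implies $\mathrm{Vol}(1,1+\mu)$.

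### B.2 Three lemmas

**Lemma 3.** Suppose that every $i$-slow sequence satisfies $\mathrm{Vol}(1,\nu)$, where $0<\nu\le5$. For each $\delta\in(0,1)$ there is $\eta>0$ such that the following holds for all large $R$. If $U$ is $R^{1+\delta}$-open at $x_0$ and $|U|\le R^{\nu+1-\delta}$, then with probability at least $3/4$ the algorithm $\mathcal A_i(U,x_0,R)$ halts or gains $R^{1+\eta}$.

*Proof.* Suppose not. Then there are counterexamples with $\eta\to0$ and $R^\eta\to\infty$. Put $K=R^{2\eta}$.

Truncate the gain of each round at $R$, and count halting as a gain of $R$. A round at a non-calm point has expected truncated gain at least $\frac1\tau\cdot\frac12\cdot K\tau=K/2$. Stop the run once it halts or has gained $R^{1+\eta}$. The truncated gains then sum to at most $2R^{1+\eta}$. So the expected number of non-calm rounds is at most $4R^{1-\eta}$.

The run fails with probability more than $1/4$. By Markov's inequality, some failed run has at most $20R^{1-\eta}=o(R)$ non-calm rounds. By openness of $U$, a failed run lasts all $R$ rounds. These runs form an $i$-slow sequence.

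Take $r=R^{1-\delta/10}$. Choose a calm time $s$ such that the bound $\mathrm{Vol}(1,\nu)$ holds at time $s+\lceil2Jr\rceil$. By the look-ahead property, a subset of $U$ of volume $r^\nu/J$ is admissible from $x_s$ with gain at least $Jr$. Launch Sample with $\tau\in[r/2,r]$. The expected number of proposals in this subset is at least $r^{\nu+1}/(2J|U|)$, which tends to infinity for small $\theta$. This contradicts calmness. ∎

**Lemma 4.**

(a) Every slow sequence satisfies $\mathrm{Vol}(1,7/2)$.

(b) Suppose that every $i$-slow sequence satisfies $\mathrm{Vol}(1,\nu)$, where $7/2\le\nu\le4$. Then every $(i+1)$-slow sequence satisfies $\mathrm{Vol}(\alpha,\alpha+5/2)$ for $5/(2\nu)\le\alpha\le1$.

*Proof.* Parameters are rounded to powers of two.

(a) Launch Trap with level $r$ and $\tau=r/J$ at a calm point. If its Flood completed, it would succeed with certainty. So the Flood aborts, and (F2) gives the claim.

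(b) Put $g=r^\alpha$, $\tau=g^{1-\delta}$ and $n=g^{1-7\delta}$, for small $\delta>0$. Launch Recurse$_i(\tau,r,g,n)$ at a calm point, and suppose its Flood completes. Since $r^{5/2}\le g^\nu$, (F1) gives

$$
|W|=O(g^{\nu+1-7\delta})\le\tau^{\nu+1-\delta}.
$$

Also $W$ is $\tau^{1+\delta}$-open. By Lemma 3, with probability at least $3/4$ the recursive call halts or gains $\tau^{1+\eta}\ge K\tau$. This contradicts calmness. So the Flood aborts, and (F2) gives volume $\Omega(g^{1-7\delta}r^{5/2})$. Finally, $\delta$ is arbitrary. ∎

**Lemma 5.** Consider a $1$-slow sequence. Let $0<\beta\le\gamma\le1$ and $\lambda\gamma\le\beta$. Suppose that

- $\mathrm{Tube}(\lambda,\mu)$ and $\mathrm{Vol}(\beta,v)$ hold;
- $\mathrm{Vol}(\alpha,(e+5\alpha)/2)$ holds for all $\alpha\in[\beta,\gamma]$;
- $e\le(1+\mu)\gamma+v-5\beta$.

Then $\mathrm{Vol}(\gamma,\gamma+e)$ and $\mathrm{Tube}(\gamma,e)$ hold.

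*Proof.* Put $g=r^\gamma$, $b=r^\beta$ and $E=r^e$. Apply the volume hypotheses on a finite grid of $\alpha$ with spacing $\theta$. We obtain a set $G_0$ of almost all times $t$ that are calm, satisfy (3), and satisfy

$$
|S_t(Jr)\cap B(x_t,Jb)|\ge r^v/J,\qquad
|S_t(Jr)\cap B(x_t,\rho)|\ge J^{-C}\sqrt{E\rho^5}\quad(Jb\le\rho\le J^4g).\tag{4}
$$

Write $u'=u+\lceil10Jg\rceil$. Let $G_1$ consist of the $u\in G_0$ for which $u'\in G_0$ and the bound $\mathrm{Tube}(\lambda,\mu)$ holds at time $u'$, at level $g$, for the set $G_0$. Almost all times lie in $G_1$.

**Claim.** If $s\le u$ lie in $G_1$, $u-s\le r$ and $\|x_u-x_s\|\le g$, then

$$
|S_s(2Jr)\cap B(x_s,J^4g)|\ge J^{-C'}E\,(u-s+g).\tag{5}
$$

To prove this, choose a power of two $\tau$ between $(u-s+g)/(2J)$ and $(u-s+g)/J$. Suppose that the left side of (5) is less than $V=\tau E/J^{C_1}$, where $C_1$ is a large constant. We show that Zoom succeeds at $x_s$.

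*The target.* Call the points $x_t$ with $t\in G_0\cap[u',u'+g]$ *anchors*. Let $Z$ be the part of $S_{u'}(Jg)$ within distance $Jg^\lambda$ of an anchor. Then $|Z|\ge g^{1+\mu}/J$ and $Z\subset B(x_{u'},5Jg)$. By the look-ahead property, every point of $Z$ is admissible from $x_s$ with gain at least $K\tau$.

Launch Zoom at $x_s$ with budget $\tau$, level in $[Jr,2Jr]$, $\rho_0\in[J^3g,2J^3g]$ and $\rho_I\in[2Jb,4Jb]$.

*The anchors are retained.* We show that, with probability $1-o(1)$, for all $l\le I$,

$$
B(z,\rho_l/2)\subset W_l\ \text{ for every anchor }z,\qquad|W_l|^2=O(\rho_l^5\tau V).\tag{6}
$$

For $l=0$, the inclusion follows from (3). By (4) at time $s$, we have $V\ge J^{-C}\sqrt{E\rho_0^5}$. Hence $\tau V=J^{C_1}V^2/E\ge\rho_0^5$, which gives the volume bound.

Assume (6) at step $l$. Then $|W_l|=O\big(\tau J^{-C_1/2}\sqrt{E\rho_l^5}\big)$. By (4), the ball of radius $\max\{\rho_l/4,Jb\}$ about any anchor receives at least $J$ hits in expectation. The expected total number of hits is at most $\tau V/|W_l|$. By Chernoff bounds, with probability $1-Re^{-\Omega(J)}$, each of these balls receives at least half its expectation, and the total is at most $2\tau V/|W_l|$.

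For $l<I$, a hit within $\rho_{l+1}/2$ of each anchor gives the next inclusion. Also $|W_{l+1}|\le|W_l|$ and $|W_{l+1}|=O(\rho_{l+1}^5\tau V/|W_l|)$. Multiplying these two bounds proves (6) at step $l+1$.

*The target is hit.* At step $I$, the same estimates show that a fraction at least $r^v/(4JV)$ of the hits lies in $B(z,Jb)$, for every anchor $z$. Since $g^\lambda\le b$, the final proposals have density $\Omega(r^v/(J^6Vb^5))$ on $Z$. The expected number of proposals in $Z$ is therefore at least a constant times

$$
\frac{\tau g^{1+\mu}r^v}{J^7Vb^5}\ge\frac{\tau E}{J^7V}=J^{C_1-7}\to\infty.
$$

This contradicts calmness of $x_s$ and proves the claim.

Taking $u=s$ in (5) gives $\mathrm{Vol}(\gamma,\gamma+e)$.

For the tube bound, let $G$ contain almost all times. For almost all $t$, the set $G\cap G_1\cap[t,t+r]$ has at least $r/2$ elements. Take its earliest element $s_1$, and remove all its times $u$ with $\|x_u-x_{s_1}\|\le g$. Repeat on what remains to get $s_2,s_3,\dots$.

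If $n_i$ times are removed with $s_i$, the last of them is at least $s_i+n_i-1$. So by (5), $B(x_{s_i},J^4g)$ contains volume at least $J^{-C'}En_i$ of $S_t(2Jr)$. The centers are $g$-separated, so each point lies in $O(J^{20})$ of these balls. Summing over $i$ gives $\mathrm{Tube}(\gamma,e)$. ∎

### B.3 Raising the exponent

Put $\nu_i=7/2+i/20$. We show that every $i$-slow sequence satisfies $\mathrm{Vol}(1,\nu_i)$, for $0\le i\le11$. The case $i=0$ is Lemma 4(a).

**Initial tube bound.** In a $1$-slow sequence, Lemma 4(b) gives $\mathrm{Vol}(\alpha,\alpha+5/2)$ for $\alpha\ge5/7$. With $\beta=5/7$, Lemma 5 therefore applies whenever $\lambda\gamma\le5/7$ and

$$
e\le\min\{5-3\gamma,\ (1+\mu)\gamma-5/14\}.
$$

Starting from $\mathrm{Tube}(1,5/2)$, the choice $\gamma=5/7$ gives $\mathrm{Tube}(5/7,15/7)$. The choice $\lambda=\gamma=5/6$ then replaces $\mu$ by $\min\{5/2,\ \frac56(1+\mu)-\frac5{14}\}$. Four applications give $\mathrm{Tube}(5/6,5/2)$.

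**Inductive step.** Let $\nu=\nu_i\le4$, and consider an $(i+1)$-slow sequence. We may assume that it satisfies $\mathrm{Tube}(\lambda_i,\nu-1)$, where $\lambda_0=5/6$ and $\lambda_{i+1}$ is the number $\gamma$ below. Define

$$
\beta=\frac5{2\nu},\qquad k=\frac{10}\nu-\frac52,\qquad e=\nu-\frac{19}{20},\qquad\gamma=\frac{e+k}\nu.
$$

We first check that $\lambda_i\gamma\le\beta$, that is, $\lambda_i(e+k)\le5/2$. On $[3.5,4]$, the quantity $e+k$ increases and $\gamma$ decreases.

- For $\nu\le3.6$, we have $\lambda_i\le5/6$ and $e+k<3$.
- For $\nu\ge3.65$, we have $\lambda_i\le0.815$ and $e+k\le3.05$.

Now put

$$
v(\alpha)=\max\{\alpha+5/2,\ (\nu+1)\alpha-k\}.
$$

The function $2v(\alpha)-5\alpha$ is smallest at $\alpha=10/\nu^2$, where it equals $5-30/\nu^2$. This exceeds $e$ by at least $10^{-3}$. Indeed, $6-\nu-30/\nu^2$ is concave and exceeds $0.051$ at both $\nu=3.5$ and $\nu=4$.

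Lemma 4(b) gives $\mathrm{Vol}(\alpha,\alpha+5/2)$ for $\alpha\ge\beta$. In particular $\mathrm{Vol}(\beta,v(\beta))$ holds, and $v(\beta)-5\beta=-k$.

Suppose $\mathrm{Vol}(\alpha,v(\alpha))$ holds on $[\beta,\alpha_0]$. By monotonicity, $\mathrm{Vol}(\alpha,(e+5\alpha)/2)$ holds on $[\beta,\alpha_0+2\cdot10^{-4}]$. For each $\alpha\le\gamma$ in this larger interval, apply Lemma 5 with $\alpha$ in place of $\gamma$ and $\nu\alpha-k\le e$ in place of $e$. It yields $\mathrm{Vol}(\alpha,(\nu+1)\alpha-k)$, and hence $\mathrm{Vol}(\alpha,v(\alpha))$.

After finitely many extensions we reach $\alpha=\gamma$, where Lemma 5 gives $\mathrm{Tube}(\gamma,e)$. This implies $\mathrm{Vol}(1,\nu_{i+1})$ and completes the induction.

**Proof of Lemma 1.** Apply Lemma 3 to $\mathcal A_{11}$, with $\nu=4.05$, $\delta=1/200$ and $U=B(x,2R^{1+\delta})$. This set is $R^{1+\delta}$-open at $x$, and $|U|=O(R^{5+5\delta})\le R^{\nu+1-\delta}$. ∎

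**Proof of Theorem 1.** Add unused coordinates if $d<5$. The function $f(x)=4L\epsilon^{-2}F(\epsilon x/(2L))$ is $1$-smooth and has initial gap at most $4T$. Also, $\|\nabla f\|\le2$ corresponds to $\|\nabla F\|\le\epsilon$.

Apply Lemma 1 with the least $R\ge R_0$ such that $R^{1+\eta}>4T$. The second outcome is impossible, so the algorithm finds a stationary point with probability at least $3/4$. Stop it at twelve times its expected cost, and decrease $\eta$ to absorb the logarithms. ∎

## C Proof of Lemma 2

### C.1 Construction

Put $m=d-1$. Write points as $(s,y)\in\mathbb R\times\mathbb R^m$, with $y=(y_1,y_\perp)$. We call $s$ *time*, and write $e_0$ for its unit vector.

Choose $r_0<\dots<r_M=T$ with $r_{k-1}=r_k^a$ and $A\le r_0<A^{1/a}$, where $A$ is a large constant. Thus $M=O(\log\log T)$. Put

$$
\rho_k=10\sqrt{r_k},\qquad\delta_k=\frac{r_k}{100(k+1)^2},
$$

and choose the remaining parameters from the table.

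| $d$ | $a$ | $w_k$ | $b_k$ | $\phi_k$ |
|---|---|---|---|---|
| $6$ | $3/4$ | $r_k^{4/5}$ | $100r_k^{2/3}$ | $1000r_k^{5/6}$ |
| $12$ | $4/5$ | $r_k^{0.825}$ | $100r_k^{0.825}$ | $1000r_k^{0.825}$ |

In both cases,

$$
\rho_k\ll b_k,\qquad10\rho_{k+1}\le b_k,\qquad2w_k+3b_k\le\phi_k\ll\delta_k\ll w_{k+1}.
$$

Here $\ll$ means that the ratio is at least a fixed positive power of $r_k$. In C.1 and C.2, implied constants do not depend on $A$.

**The path.** We define a random $C^2$ path $P(t)=(t,Y(t))$ recursively. A *transition* to a point $y'$ continues the current motion $Y_{\rm old}$ and sets $Y=(1-\vartheta)Y_{\rm old}+\vartheta y'$. Here $\vartheta$ is a fixed smooth step, rescaled to the duration of the transition. It equals $0$ on the first quarter and $1$ on the last.

A node $v$ of level $k$ occupies the times $[t_v,t_v+r_k]$ and starts at rest at a point $y_v$. A node of level $0$ stays at rest. A node of level $k\ge1$ has four phases.

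1. It rests for time $\delta_k$.

2. It alternates $n_k+1$ *links* with $n_k$ *children* of level $k-1$. Link $i$ is a transition of duration $\delta_{k-1}$ to $y_v+\xi_i$. The $\xi_i$ are the positions of a random walk from $0$, with steps uniform in $[-\delta_{k-1},\delta_{k-1}]^m$, folded into $[-w_k,w_k]^m$ by reflection. The number $n_k$ is the largest that fits before time $t_v+r_k-5\delta_k$. The path then rests until that time.

3. It makes two transitions of duration $\delta_k$. The first sets the first coordinate of $Y-y_v$ to zero. The second leads to $y_v+(0,\zeta)$, where $\zeta$ is uniform in $[\phi_k,2\phi_k]^{m-1}$.

4. At a uniform time in $t_v+r_k-[2\delta_k,3\delta_k]$, it turns to unit speed in the positive $y_1$ direction. The turn takes time $b_k$, moves $y_1$ monotonically by $b_k/2$, and has $\|Y''\|=O(1/b_k)$. The path then follows a straight line, the *diagonal* of $v$.

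All random choices are independent, and $\|Y'\|=O(1)$. The root has level $M$, with $t_v=0$ and $y_v=0$. We put $Y=0$ at negative times, and end the path after phase 2 of the root, at $T_*=T-5\delta_M$.

The number of nodes of level $0$ is

$$
N=\prod_kn_k\ge\prod_k\frac{r_k}{r_{k-1}}\Big(1-\frac1{2k^2}\Big)\ge cT.
$$

**The chambers.** For a node $v$ of level $k\ge1$, measure $y$ from $y_v$ and define the convex function

$$
E(s,y)=\max\Big\{0,\ s-t_v-r_k,\ \max_i\big(|y_i|-\min\{s-t_v,W_i\}\big)\Big\}.
$$

We use two versions. The *core* has all $W_i=2w_k$. The *fin* has $W_1=2b_k$, and $W_i=3\phi_k$ for $i>1$. The chamber $Q_v$ is the union of their zero sets. The core hides the children, and the fin hides the exit.

We now collect *labelled points* $(p,\ell)$ of two kinds.

- **Path points** are the pairs $(P(t),t)$ with $t\le T_*$.
- **Chamber points of $v$** are the pairs $(p,\ t_v-1-\kappa_kE(p))$ with $E(p)\le b_k$, for either version of $E$. Here $\kappa_k=r_{k+1}/b_k\ge1$. For the root we instead take $\kappa_M=1$ and allow all $p$.

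Every label satisfies $\ell\le\min\{p_s,T\}$, and chamber points satisfy $\ell\le p_s-1$. Define

$$
f(z)=z_s+\min_{(p,\ell)}\Big\{\tfrac12\|z-p\|^2-2\ell\Big\},\qquad
F(x)=\max_z\big\{f(z)-\|z-x\|^2\big\}.
$$

A labelled point attaining the minimum is *active* at $z$, and $n=z-p$ is its *normal*.

The function $f-\frac12\|\cdot\|^2$ is concave. So the maximizer $z=z(x)$ is unique, $F+\|\cdot\|^2$ is convex, and $F-\|\cdot\|^2$ is concave. Hence $F$ is $2$-smooth. By Danskin's theorem,

$$
\nabla F(x)=2(z-x)\in e_0+\mathrm{conv}\{\text{active normals at }z\}.\tag{7}
$$

The label bounds give $F\ge f\ge-T-1/2$. The path point $P(0)$ gives $F(0)\le1/2$.

### C.2 Small gradients occur only at the end of the path

Let $v$ have level $k\ge1$. Call $(p,\ell)$ *$v$-interior* if $B(p,\rho_k)\subset Q_v$ and $\ell\le t_v+r_k$. By the choice of scales, the following are $v$-interior:

- all chamber points of strict descendants of $v$;
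- the path from time $t_v+2\rho_k$ to the end of the turn of $v$, or to $T_*$ for the root.

We use three facts.

**(G1)** *If $z\notin Q_v$, no $v$-interior point is active.*

Move $p$ a distance $\rho_k$ toward $z$. The new point lies in $Q_v$ and has label $t_v-1$. The squared distance drops by at least $\rho_k^2>4(r_k+1)$, so the new point is strictly better.

**(G2)** *If $z\in Q_v$, every active point has $\ell\ge t_v-1$ and $\|n\|\le\rho_k$.*

Comparison with $(z,t_v-1)$ gives $\|n\|^2/4\le\ell-t_v+1\le r_k+1+\|n\|$.

**(G3)** *The normal of an active chamber point of $v$ satisfies $\|n\|=O(\kappa_k)$ and $n_s\ge-\|n_y\|_1$. Each nonzero coordinate of $n_y$ has the sign of the same coordinate of $z_y-y_v$.*

For non-root $v$, a point with $E(p)=b_k$ is beaten by the parent's core point at $p$. So first-order optimality gives $n\in2\kappa_k\,\partial E(p)$. A point on the axis $p_y=y_v$ with $p_s\le t_v$ is beaten by the path point there. At every other point, the subgradients of $E$ have the stated form.

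**Which points can be active together.** Let $v$ be the deepest node with $z\in Q_v$, and let $k$ be its level. By (G1), (G2) and the time gaps between siblings, the active points are among the following:

- the point $(z,t_v-1)$, whose normal is zero;
- chamber points of at most one child $u$ of $v$;
- path points within time $\rho_k$ of $z_s$, outside the children's interior intervals.

The last set of times is an interval. On it, $\|Y''\|=O(1/\min\{\delta_{k-1},b_k\})\ll1/\rho_k$. If it contains an active point, then $\frac12\|z-P(t)\|^2-2t$ is strictly convex on it. So at most one path point is active.

If $z$ lies in no chamber, let $u$ be the root. The only candidates are then its chamber points and one point of the straight path $t\le2\rho_M$.

**A common direction.** Suppose $P(T_*)$ is not active. We find $h$ with $\|h\|=O(1)$ and $\langle h,e_0+n\rangle\ge1$ for every active normal $n$.

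An active path point satisfies $\langle n,P'(t)\rangle=-2$. If it is the only active point, take $h=-P'(t)$.

Otherwise some chamber point is active. The minimum in the definition of $f$ is then at least $-2z_s$, because chamber points have $\ell\le p_s-1$. For an active path point, this says $(n_s+2)^2+\|n_y\|^2\ge4$. Together with $n_s=-2-\langle n_y,Y'\rangle$, it gives

$$
n_y\neq0,\qquad n_s\ge-C\|n_y\|.\tag{8}
$$

Take $C\ge1$. There are three cases.

1. *No chamber point of $u$ is active.* Take $h=(1,Cn_y/\|n_y\|)$, where $n$ is the path normal. Take $h=e_0$ if no path point is active.

2. *A chamber point of $u$ is active, and any active path point has $Y(t)=y_u$.* By (G3) and (8), $h=(1,C\,\mathrm{sign}(z_y-y_u))$ works.

3. *A chamber point of $u$ is active together with another kind of path point.* The two points are within $2\rho_k$ of each other. The path rests for a time $\delta_{k-1}/4$ before $u$, and follows the diagonal for the same time after $u$. So the path point lies on the diagonal, near the face $y_1=2b_{k-1}$ of the fin and far from the core and the other faces. The active normals of $u$ are thus nonnegative multiples of the $y_1$ direction.

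   The path normal has $n_s=-2-n_1$. Comparison with the active chamber point gives $\|n\|^2\ge4(t-t_u)\ge r_{k-1}$, so $|n_1|+\|n_\perp\|\ge2$. Take $h=(1,h_1,n_\perp/\|n_\perp\|)$, with $h_1=2$ if $n_1\ge0$ and $h_1=0$ otherwise. The last component is zero if $n_\perp=0$. Then $\langle h,n\rangle=-2+|n_1|+\|n_\perp\|\ge0$, and the other normals also have nonnegative inner product with $h$.

By (7), there is a universal $c_0\in(0,1)$ such that $\|\nabla F(x)\|<c_0$ forces $P(T_*)$ to be active at $z(x)$. By (G1) and (G2),

$$
\|\nabla F(x)\|<c_0\quad\Longrightarrow\quad\|x-P(T_*)\|\le2\rho_M.\tag{9}
$$

**Gradient bound.** Inside the root chamber, (G2) bounds every normal by $\rho_M$. Outside it, chamber normals are $O(1)$. An active path point there has $n=(-2,z_y)$ and $z_s\le2\rho_M$. Comparison with the root's chamber point at $z$ gives

$$
\tfrac12\|z_y\|^2\le4+2\|z_y\|+2\max\{z_s,0\}.
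$$

So $\|\nabla F\|=O(\sqrt T)$, which completes part 1 of Lemma 2.

### C.3 The truncations

From now on $A$ is fixed. For a node $j$ of level $0$, let $\mathcal G_j$ be generated by the random choices used before time $t_j$. Define $f_j$ and $F_j$ using only the path points with $t\le t_j$ and the chambers with $t_v\le t_j$. Call all other labelled points *future* points.

Consider the walk of a node of level $k$. After $i\ge1$ further steps, each coordinate has conditional density

$$
O\Big(\frac1{\delta_{k-1}\sqrt i}+\frac1{w_k}\Big).\tag{10}
$$

Indeed, the unfolded density is unimodal with maximum $O(1/(\delta_{k-1}\sqrt i))$, and folding sums it over two arithmetic progressions of spacing $4w_k$.

The last step of the root's walk is independent of $\mathcal G_j$. By (9) and (10), the probability in part 2 is $O((\rho_M/\delta_{M-1})^m)$. This is at most $1/10$ for large $T$.

It remains to prove part 3. Fix $x$, and let $z=z(x)$. If no future point is active at $z$, then $f$ and $f_j$ have the same value and active points there. So $z$ also maximizes the expression defining $F_j(x)$, and $\chi_j(x)=0$.

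In general, strong concavity of that expression gives

$$
\|\nabla F_j(x)-\nabla F(x)\|\le2\|g-\nabla F(x)\|\tag{11}
$$

for every supergradient $g$ of $f_j$ at $z$.

Suppose a future point $p$ is active. By (G1), $z$ lies in the root chamber. Let $v$ be the lowest ancestor of $j$ with $z\in Q_v$, and let $k$ be its level. By (G2), (7) and (11),

$$
\|x-p\|\le2\rho_k,\qquad\|\nabla F_j(x)-\nabla F(x)\|^2=O(r_k).
$$

For each $k$, the time $x_s$ leaves only $O(1)$ choices of $v$. The levels $k\le2$ therefore contribute $O(1)$ to $\sum_j\omega_j(x)$.

Let $k\ge3$. Abbreviate $r=r_k$, $\rho=\rho_k$ and $\delta=\delta_{k-1}$. Suppose $j$ lies in child number $i_0$ of $v$. Each child contains at most $r_{k-1}$ indices $j$.

By (10), the conditional probability that $y_v+\xi_{i_0+l}$ lies within $O(\delta)$ of $x_y$ is at most

$$
\pi_l=C\big((1+l)^{-1/2}+\delta/w_k\big)^m.
$$

For both parameter choices, $n_k(\delta/w_k)^m\le1$. Hence $\sum_{l\le n_k}\pi_l=O(1)$.

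By (G1), $p$ is not interior to child $i_0$. This leaves three possibilities. In the first two, $x_s$ determines the index $i$ up to $O(1)$ choices.

**(a) The point $p$ lies on the diagonal of child $i\ge i_0$, or on the following link.**

First, $y_v+\xi_i$ must be within $O(\delta)$ of $x_y$, which has probability at most $\pi_{i-i_0}$. Condition on the walk up to $\xi_i$.

Extend the diagonal to a full line. At a fixed time, its position has density $O(\delta^{-1}\phi_{k-1}^{-(m-1)})$, because the turning time and $\zeta$ are still random. The next walk position is independent of it and obeys the same density bound. So does any deterministic convex combination of the two.

This combination is $O(1)$-Lipschitz in time. Evaluated at the time in the relevant range nearest to $x_s$, it must lie within $O(\rho)$ of $x_y$. Summing over $j$ gives a contribution

$$
O\Big(r^q\,r_{k-1}\,\frac{\rho^m}{\delta\,\phi_{k-1}^{m-1}}\Big).
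$$

This is $O(k^2)$ for $d=6$, and $O(k^2r^{-0.1})$ for $d=12$.

**(b) The point $p$ belongs to a child $u$ of index $i>i_0$, or to a descendant of $u$, and is not on the diagonal of $u$.**

The position $y_v+\xi_{i-1}$ must be within $O(\delta)$ of $x_y$, which has probability at most $\pi_{i-i_0-1}$. Condition on the walk up to $\xi_{i-1}$ and on the internal randomness of $u$. The whole configuration of $u$ is then translated by $\xi_i$, whose density is $O(\delta^{-m})$.

At time $x_s$, the $2\rho$-neighborhood of the possible points $p$ has cross-section

$$
O\big(w_{k-1}^m+b_{k-1}\phi_{k-1}^{m-1}\big).
$$

For $d=6$, this is $O(r^3)$. The contribution is $O(r_{k-1}r^3/\delta^5)=O(k^{10})$.

For $d=12$, the cross-section is $O(r^{7.26})$, and we also need the size of the gradient difference. The point $z$ is far in time from the past path and from all past chambers other than those of $v$ and its ancestors. So $e_0$ is a supergradient of $f_j$ at $z$.

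If only chamber points of $v$ and $u$ are active, (G3) and (11) bound the squared difference by $O(\kappa_{k-1}^2)=O(r^{0.68})$. Otherwise $x$ is within $2\rho$ of the path or of a chamber point of a strict descendant of $u$. That region is also translated by $\xi_i$, and has cross-section $O(\phi_{k-2}^{11})=O(r^{5.808})$. The contribution is therefore

$$
O\Big(\frac{r_{k-1}}{\delta^{11}}\big(r^{0.68+7.26}+r^{1+5.808}\big)\Big)=O(k^{22}r^{-0.06}).
$$

**(c) The point $p$ lies on the path after the last link of $v$.**

Its time is at most $t_v+r+\rho$. In this range, the last $m-1$ coordinates of $Y-y_v$ are a deterministic convex combination of $\zeta$ and the same coordinates of $\xi_{n_k+1}$. One of the two weights is at least $1/2$. Using the density of $\zeta$ or (10), and summing over $j$, gives

$$
O\Big(r^q\big[r(\rho/w_k)^{m-1}+r_{k-1}(\rho/\delta)^{m-1}\big]\Big)=O(k^{20}r^{-1/5})
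$$

for both parameter choices.

Let $\omega_j(x)$ be the sum, over $k$, of the deterministic bounds obtained above for the index $j$. The $r_k$ grow doubly exponentially. So $\sum_j\omega_j(x)=O(M^{11})$ for $d=6$, and $\sum_j\omega_j(x)=O(1)$ for $d=12$. ∎

## D Proof of Theorems 2 and 3

Put $\epsilon'=2\epsilon/c_0$. Apply Lemma 2 with a sufficiently small constant multiple of $L\Delta/\epsilon^2$ in place of $T$, and use the objective

$$
\frac{2\epsilon'^2}{L}\,F\Big(\frac{Lx}{2\epsilon'}\Big).
$$

Add unused coordinates in higher dimensions. This objective lies in $\mathcal F_d(L,\Delta)$. Its $\epsilon$-stationary points correspond to points with $\|\nabla F\|<c_0$. We work in the units of $F$.

Let $H_j(x)=1-\int\sqrt{dP\,dP'}$, where $P$ and $P'$ are the laws of the answer at $x$ under $F$ and $F_j$. Always $H_j(x)\le\chi_j(x)$. Under Assumption 2 we also have

$$
H_j(x)\le\frac{\epsilon'^2}{2\sigma^2}\,\|\nabla F(x)-\nabla F_j(x)\|^2\int\|\nabla\sqrt p\|^2.
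$$

By Lemma 2, $\mathbb E[H_j(x)\mid\mathcal G_j]\le\omega_j(x)/S$. Here $S=1$ for Theorem 2, and $S=c(1+\sigma^2/\epsilon^2)$ for Theorem 3.

Consider an algorithm that makes $Q$ queries $x_1,\dots,x_Q$, and fix its random seed. Since $\sum_j\omega_j\le\Gamma$, some $j$ satisfies $\mathbb E\sum_t\omega_j(x_t)\le Q\Gamma/N$ in the run on $F$. Put $B=10Q\Gamma/N$.

For the analysis, interrupt a run just before a query that would make $\sum_t\omega_j(x_t)>B$. Otherwise, interrupt it just before a query that would make $\sum_tH_j(x_t)>1/200$. In the run on $F$, the first kind of interruption has probability at most $1/10$.

We compare the interrupted runs on $F$ and on $F_j$. Fix all the randomness in $F$, and let $Z$ be the product of the square roots of the likelihood ratios of the answers. In the run on $F_j$, the process $Z/\prod_t(1-H_j(x_t))$ is a martingale of mean one. Its denominator is at least $1-1/200$. So the two laws have Hellinger affinity at least $1-1/200$, and total variation distance at most $1/10$.

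In the run on $F_j$, the queries and the output are conditionally independent of $F$ given $\mathcal G_j$. By Markov's inequality, the second kind of interruption has probability at most $200B/S$ there. By part 2 of Lemma 2, the output is a success with probability at most $1/10$.

The success probability on $F$ is therefore at most

$$
\frac3{10}+\frac{2000\,Q\,\Gamma}{NS}.
$$

This bound holds for every seed. Success with probability $1/2$ thus requires $Q\ge10^{-4}NS/\Gamma$. Substituting $N\ge cT$ and the two values of $\Gamma$ proves both theorems. ∎
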